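\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\dd{\mathcal{D}}
\def\kk{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\yy{\mathcal{Y}}
\def\bw{\mathbf{w}}
\def\LR{\mathrm{LR}}
\def\In{\mathrm{In}}
\def\Out{\mathrm{Out}}
\def\Ent{\mathrm{Ent}}
\def\dist{\mathrm{dist}}

\begin{document}

\begin{center}
{\bf\Large How many time-dependent covariates can a\\[3pt] hazard likelihood support?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
The likelihood risk minimized by boosted hazard estimators need not attain its infimum. With time-static Gaussian covariates, the minimizer is lost by the time the number of covariates $p$ reaches the number of subjects $n$. We find where it is lost for time-dependent Gaussian covariates that fluctuate like Brownian motion and are recorded $m$ times. If $D$ failures are observed, the threshold is $p\sim\frac12D\log m$ for a constant baseline hazard and $p\sim\frac12D\log\min(m,n)$ for an unrestricted one. In particular, Cox's partial likelihood has a maximizer up to $p\sim\frac12D\log n$. The true hazard enters only through $D$, and it need not belong to the model. When $p/n\to\infty$ below the threshold, the likelihood ratio statistic is asymptotic to $4p$, four times the classical value, and the estimator has norm $\exp\{(1+o_p(1))p/D\}$. These effects come from the roughness of the paths: for smooth Gaussian paths with a random intercept and slope, the threshold is $O(n)$ however often they are recorded.
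\end{quotation}

\section{Introduction}

Bedside monitors, wearable devices and industrial sensors record many variables at high frequency, often on a modest number of subjects. Hazard models with time-dependent covariates relate such recordings to the risk of failure. Lee, Chen and Ishwaran~\cite{lee} showed how to fit these models by gradient boosting, which descends the negative log-likelihood over the span of a set of base learners. Their approach has since been developed into software~\cite{wang}. Their theory keeps the span fixed as the number of subjects $n$ grows.

Two passing remarks in~\cite{lee} raise a question about large spans. The first is that the likelihood risk can have a direction of recession, in which case it has no minimizer. The second is that, for storage and computation, $n$ trajectories recorded at $m$ times behave like $nm$ ordinary observations. How many covariates can the likelihood support before it loses its minimizer: about $n$, or about $nm$? We show that for covariates that fluctuate like Brownian motion the answer is neither. Each failure supports $\frac12\log m$ covariates, and censored subjects contribute nothing to leading order. We also determine how much the likelihood overfits in the range $p\gg n$ that this opens up.

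For time-static covariates such questions are well studied. Building on Cover~\cite{cover}, Cand\`es and Sur~\cite{candes} located the phase transition for the existence of the logistic maximum likelihood estimator. Sur, Chen and Cand\`es~\cite{sur} showed that the likelihood ratio statistic is inflated by a factor that depends on $p/n$. For the Cox model~\cite{cox}, Jacobsen~\cite{jacobsen} gave a geometric criterion for existence, Coolen et al.~\cite{coolen} analyzed overfitting by the replica method, and Zhang, Zhou and Ye~\cite{zhang} studied the phase transition for Gaussian covariates. All of the transitions in this literature occur at $p\le n$.

To our knowledge no threshold is known for time-dependent covariates. The closest results concern the time that a random walk in $\RR^p$ needs to absorb the origin into its convex hull. Following Eldan~\cite{eldan}, Tikhomirov and Youssef~\cite{tikhomirov} used Gordon's theorem to show that this time is exponential in $p$. Kabluchko, Vysotsky and Zaporozhets~\cite{kvz1,kvz2} gave exact distribution-free formulas, for one walk and for several, in which the quantity $\frac12\log m$ already appears. Applied to time-reversed trajectories, Theorem~2.1 of~\cite{kvz2} yields the existence half of our threshold in a special case: a constant baseline, and random walk covariates that are independent of the follow-up. These results do not give the converse, cover an unknown baseline, or describe the maximized likelihood.

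\subsection{Recorded covariate framework}

Time is normalized to $[0,1]$. The covariates $X(t)\in\RR^p$ are recorded at the multiples of $1/m$ and carried forward. The value in use at time $t$ is therefore $X([t])$, where $[t]=(\lceil mt\rceil-1)/m$. We call $([t],[t]+1/m]$ the cell of $t$. Continuous recording is the case $m=\infty$, with $[t]=t$.

We observe $n$ independent and identically distributed subjects. Subject $i$ is at risk on $(0,U_i]$ with $U_i\le1$, and $\Delta_i$ indicates whether follow-up ended in failure. Write
\[
t_i=[U_i],\qquad \dd=\{i:\Delta_i=1\},\qquad D=|\dd|,\qquad \delta=\PP(\Delta_1=1).
\]
The likelihood risk of a log-hazard function $F(t,x)$ is, as in~\cite{lee},
\begin{equation}\label{eq:risk}
R_n(F)=\frac1n\sum_{i=1}^n\int_0^{U_i}e^{F(t,X_i([t]))}\,dt-\frac1n\sum_{i\in\dd}F(U_i,X_i(t_i)).
\end{equation}
We study it on two spans, both made of functions $F(t,x)=b(t)+\beta^\top x$. In the \emph{constant baseline} model $b$ is a constant, which gives the span of componentwise linear learners. In the \emph{free baseline} model $b$ takes an arbitrary value on each cell, which adds all regression trees that split on time. We call $\eta_i(t)=\beta^\top X_i(t)$ the score of subject $i$.

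\subsection{Counting subjects or recordings gives the wrong answer}

The following informal picture guides the proofs. With a constant baseline, the risk recedes along $\beta$ when the scores of all failures end at a common value that no recorded score exceeds. Each failure must then occur at the peak of its own trajectory. A smooth path can be made to peak at its endpoint by tilting it once. A Brownian path has to be corrected at every time scale.

For Gaussian designs, $p$ covariates can pay for corrections whose total squared Cameron--Martin norm is about $p$. Correcting one Brownian path down to the scale $v$ costs $\frac12\log(1/v)$, which is the energy of its concave majorant. In return, the fitted hazard concentrates on a window of length $v$ before the failure, and the log-likelihood gains $\log(1/v)$. Each covariate thus buys two units of log-likelihood, until $v$ reaches $1/m$ and the minimizer is lost.

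The main difficulty is the free baseline. It is chosen after seeing the data, and it might bend the barrier that the scores must stay under so as to make the corrections cheaper. Counting its parameters does not rule this out, because adding a single line to a convex cone can produce the whole space. We rule it out by constructing dual weights that balance exactly at every failure time.

\subsection{Contributions of the paper}

Proposition~\ref{prop:threshold} gives the sharp existence threshold in both models, including Cox's partial likelihood. Proposition~\ref{prop:wilks} gives the size of the likelihood ratio statistic on both sides of the threshold, and the size of the estimator below it. The true hazard may be a nonlinear function of all $p$ covariates. Proposition~\ref{prop:smooth} shows that the logarithmic factor disappears for smooth trajectories.

Section~\ref{sec:model} sets out the assumptions, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are collected in the Appendix.

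\section{The likelihood risk in high dimensions}\label{sec:model}

Throughout, $n\to\infty$, and $p$, $m$ and the true hazard may depend on $n$. ``With high probability'' means with probability tending to one. The letter $C$ denotes constants that depend only on the quantities fixed in the assumptions and on fixed tolerances such as $\theta$ below.

\subsection{Specifying the covariates and the hazard}

Let $w$ be a centred Gaussian process on $[0,1]$ with continuous paths, whose law does not depend on $n$. For a continuous linear functional $y$ on $C[0,1]$, let $\|y\|$ be the standard deviation of $y(w)$. The Cameron--Martin norm of a function $h$ is $\|h\|_H=\sup\{y(h):\|y\|\le1\}$.

We take $X=A(w^{(1)},\dots,w^{(p)})^\top$, where $A$ is invertible and the $w^{(k)}$ are independent copies of $w$. Coefficients are measured by $\|\beta\|=|A^\top\beta|$, where $|\cdot|$ is the Euclidean norm. Our first condition says that $w$ looks locally like Brownian motion.

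\begin{assumption}\label{asm:path}
(a) $w=B+V$, where $B$ is a standard Brownian motion and $V$ has Lipschitz paths with $\EE(\|V\|_\infty^2+\|V'\|_\infty^2)<\infty$. (b) For absolutely continuous $h$, we have $\|h\|_H\le\|h'\|_{2}+C\|h\|_\infty$.
\end{assumption}

The process $V$ may depend on $B$. One example is $w(t)=Z_0+Z_1t+B(t)$, with $Z_0,Z_1$ standard normal and all three components independent. Models that combine random effects with Brownian motion are used for longitudinal biomarkers~\cite{taylor}. Another example is the stationary Ornstein--Uhlenbeck process $dw=-aw\,dt+dB$, for which $\|h\|_H^2=2ah(0)^2+\|h'+ah\|_2^2$.

\begin{assumption}\label{asm:hazard}
Given the covariate path, and possibly further unobserved variables, failure and censoring occur at rates $\lambda(t)$ and $\lambda^c(t)$. Subjects still at risk at time $1$ are censored. For constants $\Lambda$ and $\delta_0>0$,
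\[
\EE\int_0^1\{\lambda(t)^2+\lambda^c(t)^2\}\,dt\le\Lambda,\qquad\delta\ge\delta_0 .
\]
\end{assumption}

The last condition is used only for the free baseline.

\begin{assumption}\label{asm:density}
The sub-densities $f(t)\,dt=\PP(U\in dt,\Delta=1)$ are asymptotically equicontinuous:
\[
\lim_{s\downarrow0}\ \limsup_n\ \sup_{|t-t'|\le s}|f(t)-f(t')|=0.
\]
\end{assumption}

If the censoring rate is constant, for example, Assumption~\ref{asm:hazard} holds for every hazard $\lambda(t,X([t]))$ that lies between two positive constants, as in~\cite{lee}. Both assumptions then hold for the Cox model $\lambda_0(t)\exp\{\beta_0^\top X([t])\}$ with a fixed, positive and continuous $\lambda_0$ and with $\|\beta_0\|$ bounded.

From now on Assumptions~\ref{asm:path} and~\ref{asm:hazard} are in force, together with Assumption~\ref{asm:density} when the baseline is free.

\subsection{Profile representations for the likelihood risk}

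Take the infimum of $nR_n$ over the baseline and drop the terms that do not involve $\beta$. For the constant baseline this gives
\begin{equation}\label{eq:L0}
L(\beta)=\sum_{i\in\dd}\Big\{\log\sum_{j=1}^n\int_0^{U_j}e^{\eta_j([t])}\,dt-\eta_i(t_i)\Big\},
\end{equation}
and for the free baseline it gives
\begin{equation}\label{eq:L1}
L(\beta)=\sum_{i\in\dd}\Big\{\log\sum_{j=1}^n\omega_{ij}e^{\eta_j(t_i)}-\eta_i(t_i)\Big\}.
\end{equation}
Here $\omega_{ij}=\min\{1,m(U_j-t_i)_+\}$ is the fraction of the cell of $U_i$ during which subject $j$ is at risk. Cells without failures receive baseline hazard zero. For $m=\infty$ we set $\omega_{ij}=I(U_j\ge U_i)$, and~\eqref{eq:L1} becomes the negative log partial likelihood of Cox.

In both models $L$ is convex and real analytic. We say that \emph{the estimator exists} if $L$ has a minimizer $\hat\beta$. The likelihood ratio statistic for $\beta=0$ is
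\[
\LR=2\{L(0)-\inf L\}.
\]
Define the effective number of recordings and the critical dimension by
\begin{equation}\label{eq:pstar}
N=\begin{cases}m&\text{(constant baseline)},\\ \min(m,n)&\text{(free baseline)},\end{cases}
\qquad\qquad p^*=\frac{\delta n}{2}\log N .
\end{equation}
We assume that $N\to\infty$, at any rate. The value $N=p^*=\infty$ is allowed. The first lemma records the range of $L$.

\begin{lemma}\label{lem:range}
With high probability, $|L(0)-D\log n|\le Cn$ and $\inf L\ge D\log(n/N)-Cn$.
\end{lemma}

\section{Existence and overfitting}\label{sec:main}

We establish two conclusions.
\begin{enumerate}
\item \emph{A phase transition.} The estimator exists when $p$ is below $p^*$, and does not exist when $p$ is above it.
\item \emph{A fourfold inflation.} If $p/n\to\infty$, then $\LR=(4+o_p(1))\min(p,p^*)$.
\end{enumerate}

\subsection{Strategy for locating the threshold}

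Both conclusions follow from finding the finest time scale $v$ that $p$ covariates can resolve, in the sense of bringing $L$ down to about $D\log(nv)$.

\begin{definition}
A positive sequence $v=v_n\to0$ is an \emph{admissible scale} if it is a multiple of $1/m$ whenever $m<\infty$ and, for the free baseline, $nv\ge(\log n)^5$.
\end{definition}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that the scale $v$ is resolved when $p$ passes $\frac12\delta n\log(1/v)$. We first prove them with the follow-up independent of the covariates, using Gordon's comparison inequality. Changing the law of the follow-up costs only a factor $e^{O(n)}$ in probability, whereas the transition takes place at the larger order $n\log(1/v)$. This is why the shape of the true hazard plays no role.

\subsection{Bounding the risk from above using concave majorants}

For the upper bound we subtract from each failed subject's path a concave majorant of its time reversal. The size of this correction tells us how many covariates suffice to make all the scores peak at their failure times.

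\begin{lemma}\label{lem:upper}
Fix $\theta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $v$ is admissible and $p\ge(1+\theta)\frac{\delta n}{2}\log(1/v)$, then with high probability $\inf L\le D\log(nv)+Cn$.
\item[(ii)] If $p\ge(1+\theta)p^*$, then with high probability $L$ has no minimizer.
\end{enumerate}
\end{lemma}

\subsection{Bounding the risk from below using dual weights}

For the lower bound, Jensen's inequality replaces each logarithm in $L$ by a weighted average of scores. The effective weights sit where the reversed paths touch their concave majorants. With a free baseline the weights must also sum to one at every failure time, and this couples the subjects. We treat the weights as a flow of mass from later failures to earlier ones, and show that the flow can be balanced at a cost of $O(1)$ per subject.

\begin{lemma}\label{lem:lower}
Fix $\theta\in(0,1)$ and let $v$ be admissible.
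\begin{enumerate}
\item[(i)] With high probability, for all $\beta$,
\[
L(\beta)\ge D\log(nv)-Cn-C\sqrt{vn(n+p)}\,\|\beta\| .
\]
\item[(ii)] If $p\le(1-\theta)\frac{\delta n}{2}\log(1/v)$, then with high probability, for all $\beta$,
\[
L(\beta)\ge D\log(nv)-Cn+n\sqrt v\,\|\beta\| .
\]
\end{enumerate}
\end{lemma}

\subsection{Formal statements of the results}

The results hold for both models, with $p^*$ as in~\eqref{eq:pstar}. Since $D/(\delta n)\to1$ in probability, $\delta n$ may be read as the number of failures.

\begin{proposition}[Existence threshold]\label{prop:threshold}
Fix $\theta\in(0,1)$. If $p\le(1-\theta)p^*$, then with high probability $L$ has a unique minimizer. If $p\ge(1+\theta)p^*$, then with high probability it has none.
\end{proposition}

There is thus no phase transition at any finite value of $p/n$. Under continuous recording, the constant baseline estimator exists however fast $p$ grows, and the threshold for Cox's estimator is $\frac12\delta n\log n$.

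\begin{proposition}[Overfitting]\label{prop:wilks}
If $p/n\to\infty$, then
\[
\frac{\LR}{\min(p,p^*)}\to4\quad\text{in probability}.
\]
If in addition $\limsup p/p^*<1$, then
\[
\log\|\hat\beta\|=(1+o_p(1))\,\frac{p}{\delta n}.
\]
\end{proposition}

\begin{remark}
Suppose that the covariates are pure noise. The classical $\chi^2_p$ approximation predicts $\LR\approx p$, and Akaike's criterion admits the covariates when $\LR>2p$. By Proposition~\ref{prop:wilks}, for $n\ll p\le p^*$ the criterion prefers $p$ irrelevant covariates to none, with high probability.
\end{remark}

\begin{remark}
Consider any procedure, such as boosting without early stopping, whose iterates drive $L$ to its infimum. Above the threshold its coefficients diverge. Below the threshold they converge to $\hat\beta$, but the limit is exponentially large in the number of covariates per failure. Convergence of the iterates is therefore no reason to drop the early stopping used in~\cite{lee}.
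\end{remark}

Finally, the logarithm is caused by roughness and not by time dependence as such.

\begin{proposition}[Smooth trajectories]\label{prop:smooth}
In place of Assumption~\ref{asm:path}, let $w(t)=Z_0+Z_1t+V(t)$. Here $Z_0,Z_1,V$ are independent, $Z_0$ and $Z_1$ are standard normal, and $V$ is a centred Gaussian process with Lipschitz paths satisfying the moment bound in Assumption~\ref{asm:path}(a). There is a constant $C$, not depending on $m$, such that for $p\ge Cn$ the risk $L$ has no minimizer with high probability.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Our results identify leading terms only. Since $\log N$ grows slowly, lower order terms are likely to matter at realistic sample sizes. It would be useful to know the limit of $\LR/p$ for fixed $p/n$. Proposition~\ref{prop:wilks} also suggests that the likelihood ratio statistic for a single null coefficient tends to $4\chi^2_1$ when $n\ll p\ll p^*$, but we have not proved this.

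The proofs use Gaussian covariates and Brownian scaling. The formulas in~\cite{kvz2} suggest that the constant $\frac12$ persists for other symmetric random walks. Other kinds of roughness may give other constants. This includes fractional Brownian motion, and also the indicator processes produced by trees that split on the covariates.

\bigskip
\begin{center}{\large\sc Appendix: Proofs}\end{center}

Replacing $\beta$ by $A^\top\beta$, we take $A$ to be the identity, so that $\|\beta\|=|\beta|$.

\subsection*{Reduction to independent follow-up}

Call $(U_i,\Delta_i)_{i\le n}$ the follow-up data, and call $j$ a survivor if $U_j=1$ and $\Delta_j=0$. With high probability:
\begin{enumerate}
\item[(F1)] $|D-\delta n|\le n^{2/3}$, there are at least $n/C$ survivors, and $\sum_{i\in\dd}\log\{1/(U_i\omega_{ii})\}\le Cn$.
\end{enumerate}
Indeed, Jensen's inequality shows that a subject survives with probability at least $e^{-\sqrt{2\Lambda}}$. Also $f(t)\le\EE\lambda(t)$, so $\int f^2\le\Lambda$. By the Cauchy--Schwarz inequality, $\Delta_i\log(U_i\omega_{ii})$ then has a bounded second moment. Chebyshev's inequality gives (F1).

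Under Assumption~\ref{asm:density}, $f\le C$ for large $n$, and with high probability we also have:
\begin{enumerate}
\item[(F2)] Every interval of length $s\ge(\log n)^5/n$ contains at most $Cns$ failure times.
\item[(F3)] The gaps $d_i=\min(\{1\}\cup\{t_i-t_j:j\in\dd,\ t_j<t_i\})$ satisfy
\[
\sum_{i\in\dd}\log(1/d_i)\le D\log n+n\sqrt{\log n}.
\]
\end{enumerate}
Property (F2) follows from Chernoff's bound on a partition into intervals of length $(\log n)^5/n$. For (F3), note that $0<t_i-t_j\le s$ forces $1/m\le s$, and hence $0<U_i-U_j\le2s$. Therefore $\PP(\Delta_i=1,\ d_i\le s)\le Cns$, which gives $\EE\Delta_i\log_+\{1/(nd_i)\}\le C$. Now apply Markov's inequality.

Let $\PP_0$ be the law under which the covariates are unchanged but $\lambda\equiv\lambda^c\equiv1$. For one subject, the density of $\PP$ with respect to $\PP_0$ is at most
\[
e^2\{\Delta\lambda(U)+(1-\Delta)I(U<1)\lambda^c(U)+I(U=1)\},
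\]
whose second moment under $\PP_0$ is at most $\kappa=e^4(\Lambda+1)$. Hence $\PP(E)^2\le\kappa^n\PP_0(E)$ for every event $E$. Set
\[
z=2\sqrt{n\log\kappa}\ \ge\sqrt n,\qquad\text{so that}\quad\kappa^ne^{-z^2/2}\to0 .
\]
To prove that a statement holds with high probability, it therefore suffices to do the following. Fix follow-up data in a set whose $\PP$-probability tends to one. Treat the covariate paths as independent of these data. Then show that, for $n$ large, the statement fails with probability at most $4e^{-z^2/2}$. All the proofs below proceed in this way.

\subsection*{Proof of Lemma~\ref{lem:range}}

\begin{proof}
At $\beta=0$, the sums over $j$ in~\eqref{eq:L0} and~\eqref{eq:L1} lie between the number of survivors and $n$. This gives the first claim.

For the constant baseline, keep only the terms $j\in\dd$ and apply the arithmetic--geometric mean inequality:
\begin{equation}\label{eq:amgm}
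L(\beta)\ge D\log D+\sum_{i\in\dd}\Big\{\log\int_0^{U_i}e^{\eta_i([t])}\,dt-\eta_i(t_i)\Big\}.
\end{equation}
The integral is at least $\omega_{ii}e^{\eta_i(t_i)}/m$, so the second claim follows from (F1).

For the free baseline with $m<\infty$, keep only the failures $j$ in the same cell as $i$. For these, $t_j=t_i$ and $\omega_{ij}=\omega_{jj}$. If cell $c$ contains $D_c$ failures, the same inequality gives
\[
L(\beta)\ge\sum_cD_c\log D_c+\sum_{i\in\dd}\log\omega_{ii}\ge D\log_+(D/m)-Cn .
\]
For $m=\infty$ we have $N=n$ and $L\ge0$.
\end{proof}

\subsection*{Two auxiliary lemmas}

Let $\bw=(w_1,\dots,w_n)$ consist of independent copies of $w$. The norms $\|y\|$ and $\|h\|_H$ extend to $C[0,1]^n$, and their squares add over the $n$ coordinates. When $y$ is random, $\|y\|$ means the norm of its realized value. The vector of scores is $\eta=\sum_{k\le p}\beta_k\bw^{(k)}$, where the $\bw^{(k)}$ are independent copies of $\bw$.

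We use Gordon's inequality~\cite{gordon} in the form of Theorem~II.1(i) of~\cite{thrampoulidis}. Let the matrix $G$ and the vectors $g_1,g_2$ have independent standard normal entries. Let $S_1,S_2$ be compact, and let $\psi$ be continuous. Then for every real $c$,
\begin{equation}\label{eq:gordon}
\begin{aligned}
&\PP\Big(\min_{a\in S_1}\max_{b\in S_2}\{b^\top Ga+\psi(a,b)\}<c\Big)\\
&\qquad\le2\,\PP\Big(\min_{a\in S_1}\max_{b\in S_2}\{|a|\,g_1^\top b+|b|\,g_2^\top a+\psi(a,b)\}\le c\Big).
\end{aligned}
\end{equation}
The next lemma is a variant of the usual escape-through-a-mesh bounds; compare~\cite{amelunxen,tikhomirov}.

\begin{lemma}\label{lem:gauss}
Each of the following conclusions holds with probability at least $1-4e^{-z^2/2}$.
\begin{enumerate}
\item[(a)] Let $\kk\subset C[0,1]^n$ be defined by countably many constraints, each of which fixes or bounds from above the value of one path at one time. Suppose that a random $h$ satisfies $\bw-h\in\kk$, and that $\sqrt p\ge\EE\|h\|_H+2z+1$. Then $\eta\in\kk$ for some $\beta$.
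\item[(b)] Let $\yy$ be a compact convex subset of a finite-dimensional space of functionals. Let $\hat y$ be a random element of $\yy\cup\{0\}$, which may depend on $\bw$, and put $\Gamma=\EE\{2\hat y(\bw)-\|\hat y\|^2\}$. If $\Gamma\ge(\sqrt p+3z+1)^2$, then $\max_{y\in\yy}y(\eta)\ge z^2|\beta|$ for all $\beta$.
\item[(c)] For a nonrandom functional $y$, we have $|y(\eta)|\le\|y\|(\sqrt p+z)|\beta|$ for all $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify a finite-dimensional space of functionals, modulo those of norm zero, with a Euclidean space. Then $y(\bw)=y^\top g$ and $y(\eta)=y^\top G\beta$, where $g$ and $G$ are standard Gaussian. Let $g'$ be an independent standard Gaussian vector in $\RR^p$. Recall that a $1$-Lipschitz function of a standard Gaussian vector has variance at most one. It deviates from its mean by $z$ in a given direction with probability at most $e^{-z^2/2}$. In particular $\sqrt p-1\le\EE|g'|\le\sqrt p$, and (c) follows at once.

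(a) First take finitely many constraints. They say that $G\beta$ lies in a closed convex set $K$. On the span of the evaluations involved, the map $y\mapsto y(h)$ has norm at most $\|h\|_H$, so $\dist(g,K)\le\|h\|_H$.

Suppose for the moment that $K$ is compact. If no $|\beta|\le1$ has $G\beta\in K$, then by separation
\[
\min_{|y|=1}\max_{|\beta|\le1}\Big\{y^\top G\beta-\min_{x\in K}y^\top x\Big\}<0 .
\]
Choosing $\beta=g'/|g'|$ shows that the corresponding min--max on the right of~\eqref{eq:gordon} is at least $|g'|-\dist(g,K)$. The probability of failure is thus at most $2\PP\{|g'|\le\dist(g,K)\}$. This bound extends to closed $K$ by intersecting with large balls, and by concentration it is at most $4e^{-z^2/2}$. As constraints are added, the sets of feasible $|\beta|\le1$ are compact and decreasing. The bound therefore passes to countably many constraints.

(b) Let $\yy_0$ be the convex hull of $\yy\cup\{0\}$, let $\Pi$ be the projection onto it, and put
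\[
Q(g)^2=\max_{y\in\yy_0}(2g^\top y-|y|^2)=|g|^2-\dist(g,\yy_0)^2 .
\]
The gradient of $Q^2$ is $2\Pi g$. Since $0\in\yy_0$, we have $g^\top\Pi g\ge|\Pi g|^2$, and so $Q\ge|\Pi g|$. Hence $Q$ is $1$-Lipschitz. As $\EE Q^2\ge\Gamma$, it follows that $\EE Q\ge\sqrt\Gamma-1$.

Apply~\eqref{eq:gordon} to $\min_{|\beta|=1}\max_{y\in\yy_0}y^\top G\beta$. The min--max on the right is at least
\[
\max_{y\in\yy_0}\{g^\top y-|y||g'|\}\ge\tfrac12(Q^2-|g'|^2).
\]
Outside an event of probability $2e^{-z^2/2}$, we have $Q\ge\sqrt p+2z$ and $|g'|\le\sqrt p+z$, and the last expression exceeds $z^2$. Finally, a positive maximum over $\yy_0$ is attained on $\yy$.
\end{proof}

The second lemma supplies the random $h$ and $\hat y$ for a single path. Its proof uses Groeneboom's parametrization of the concave majorant of Brownian motion by its slope~\cite{groeneboom}.

\begin{lemma}\label{lem:path}
Let $s_0\in[0,1]$ and $v\in(0,1]$. The following random objects can be constructed jointly with $w$.
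\begin{enumerate}
\item[(a)] A function $h$ with $(\EE\|h\|_H^2)^{1/2}\le\{\frac12\log(1/v)\}^{1/2}+C$, such that $(w-h)(s_0)=1$ and
\[
(w-h)(t)\le1+\sqrt v\,\Big\{1-2\log\Big(1+\frac{s_0-t}{v}\Big)\Big\},\qquad0\le t\le s_0 .
\]
\item[(b)] For each integer $1\le k\le1/v$, weights $\pi_0,\dots,\pi_{k-1}\ge0$ whose joint law depends only on $k$. Their tail sums $a_l=\pi_l+\dots+\pi_{k-1}$ satisfy $a_0\le\frac12$, and $\EE a_l^2\le1/(2l)$ for $l\ge1$. For any nonrandom probability measures $\rho_l$ on $[s_0-(l+1)v,\,s_0-lv]\cap[0,1]$, the functional
\[
y(h)=v^{-1/2}\sum_{l<k}\pi_l\int\{h-h(s_0)\}\,d\rho_l
\]
satisfies
\[
\EE y(w)\ge\tfrac12\log k-C\sqrt{1+\log k},\qquad
\EE\|y\|^2\le\tfrac12\log k+C\sqrt{1+\log k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $B$ independently to negative times. Then $W(s)=v^{-1/2}\{B(s_0-vs)-B(s_0)\}$, $s\ge0$, is a standard Brownian motion. For $x>0$ let
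\[
M_x=\max_{s\ge0}\{W(s)-xs\},
\]
and let $\tau_x$ be the largest maximizer. The variable $M_x$ is exponential with rate $2x$. The function $x\mapsto M_x$ is convex and decreases from $\infty$ to $0$. It has subgradient $-\tau_x$, so $\tau_x$ is nonincreasing.

Put $\tau=\tau_1$ and $\xi=W(\tau)=M_1+\tau\ge0$. By scaling, $(\tau_x,W(\tau_x))$ has the law of $(\tau/x^2,\xi/x)$. Taking expectations in $M_1=\int_1^\infty\tau_x\,dx$ gives
\[
\EE\tau=\tfrac12,\qquad\EE\xi=1 .
\]
Both variables have finite variance, because $\tau\le2M_{1/2}$. We will use one consequence twice. If $Y\ge0$ is a random variable such that, for every $x$, $Y>x$ implies $\tau_x\ge s$, then
\begin{equation}\label{eq:slope}
\EE Y^2\le\int_0^\infty2x\,\PP(\tau\ge sx^2)\,dx=\frac1{2s}.
\end{equation}

(a) Define $\varphi(s)=\inf_{x>0}\{(M_x-1)_++xs\}$. This function is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi\ge W-1$. Let $x_1=\inf\{x:M_x\le1\}$, which is exponential with rate $2$. For $s>0$ the infimum is attained at some $x(s)\le x_1$, and $\varphi'(s)=x(s)$ almost everywhere. If $x(s)>x$, then
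\[
(x(s)-x)s\le M_x-M_{x(s)}\le(x(s)-x)\tau_x ,
\]
so~\eqref{eq:slope} applies to $Y=x(s)$. Consequently
\[
\EE\int_0^{1/v}\varphi'(s)^2\,ds\le\EE x_1^2+\int_1^{1/v}\frac{ds}{2s}=\tfrac12+\tfrac12\log(1/v).
\]
Also $\sqrt v\,\varphi(1/v)\le\sqrt v\,M_{\sqrt v}+1$, which has a bounded second moment. Now put
\[
h(t)=V(t)+B(s_0)-1+\sqrt v\,\{\varphi(s)+2\log(1+s)\},\qquad s=(s_0-t)_+/v .
\]
For $t\le s_0$ we have $(w-h)(t)=1+\sqrt v\{W(s)-\varphi(s)-2\log(1+s)\}$, which gives the stated constraints. Moreover $\EE\|h\|_\infty^2\le C$ and
\[
\|h'\|_2\le\|V'\|_\infty+\Big(\int_0^{1/v}\varphi'(s)^2\,ds\Big)^{1/2}+2.
\]
Assumption~\ref{asm:path}(b) completes the proof.

(b) Let $\pi_l$ be the Lebesgue measure of $\{x\in(0,\frac12]:l\le\tau_x<l+1\}$. Since $\tau_x$ is nonincreasing, $a_l>x$ implies $\tau_x\ge l$. The bound on $\EE a_l^2$ is then~\eqref{eq:slope}.

In the time variable of $W$, the measure $\rho_l$ lives on $[l,l+1]$. Therefore
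\[
y(B)\ge\int_0^{1/2}W(\tau_x)I(\tau_x<k)\,dx-\max_{l<k}\ \max_{s,s'\in[l,l+1]}|W(s)-W(s')| .
\]
The last term has expectation at most $C\sqrt{1+\log k}$. By scaling, the integral has expectation
\[
\int_0^{1/2}\EE\{\xi I(\tau<kx^2)\}\frac{dx}x=\tfrac12\EE\Big\{\xi\log_+\frac k{4\tau}\Big\}\ge\tfrac12\log k-C .
\]
For fixed weights, $y(B)$ is the Wiener integral against $W$ of a function that lies in $[0,a_l]$ on $(l,l+1)$ and vanishes beyond $k$. Its variance is at most $\sum_la_l^2$, and $\EE\sum_la_l^2\le1+\frac12\log k$.

It remains to account for $V$. Put $T=\sqrt v\sum_l(l+1)\pi_l=\sqrt v\sum_la_l$, so that $|y(V)|\le T\|V'\|_\infty$. Minkowski's inequality gives $\EE T^2\le Cvk\le C$. Hence $\EE|y(V)|\le C$ and $\|y\|\le(\sum_la_l^2)^{1/2}+CT$. Both claims follow.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
Let $v_i\in(0,1]$, $i\in\dd$, be determined by the follow-up data. Consider the constraints
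\begin{equation}\label{eq:shape}
\begin{aligned}
&\eta_i(t_i)=1,\quad\eta_i(t)\le1+\sqrt{v_i}\,\Big\{1-2\log\Big(1+\frac{t_i-t}{v_i}\Big)\Big\}&&(i\in\dd,\ t\le t_i),\\
&\eta_j(t)\le0&&(j\notin\dd,\ t\le1).
\end{aligned}
\end{equation}
By continuity it is enough to impose the inequalities at rational $t$. For $i\in\dd$, take $h_i$ from Lemma~\ref{lem:path}(a) with $s_0=t_i$ and scale $v_i$. For $j\notin\dd$, take $h_j$ to be the constant $\max_tw_j(t)$. Then $\bw-h$ satisfies~\eqref{eq:shape}. By Lemma~\ref{lem:gauss}(a), with the required probability some $\beta$ satisfies~\eqref{eq:shape}, provided that
\begin{equation}\label{eq:budget}
\sqrt p\ge\Big\{\tfrac12\sum_{i\in\dd}\log(1/v_i)\Big\}^{1/2}+C\sqrt n .
\end{equation}

(i) Take $v_i=v$. Then~\eqref{eq:budget} holds for large $n$. We evaluate $L$ at $\beta/\sqrt v$. Write $E_j(t)=\exp[\{\eta_j(t)-1\}/\sqrt v]$. By~\eqref{eq:shape},
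\[
E_j(t)\le e\Big(1+\frac{t_j-t}v\Big)^{-2}\quad(j\in\dd,\ t\le t_j),\qquad E_j(t)\le e^{-1/\sqrt v}\le v\quad(j\notin\dd).
\]
For the constant baseline, $[t]\le t$ and $U_j-t_j\le v$ give $\int_0^{U_j}E_j([t])\,dt\le(1+e)v$. Hence $L(\beta/\sqrt v)\le D\log\{(1+e)nv\}$.

For the free baseline, $\omega_{ij}>0$ requires $t_i\le t_j$. By (F2), an interval of length $v$ contains $t_i$ for at most $Cnv$ failures $i$. Therefore $\sum_{i\in\dd}\omega_{ij}E_j(t_i)\le Cnv$ for every $j$. Jensen's inequality now gives
\[
L(\beta/\sqrt v)=\sum_{i\in\dd}\log\sum_j\omega_{ij}E_j(t_i)\le D\log\frac{Cn^2v}{D}\le D\log(nv)+Cn .
\]

(ii) If $N=m$, take $v_i=1/m$. Otherwise the baseline is free and $N=n$, and we take $v_i=d_i$ from (F3). In both cases~\eqref{eq:budget} holds for large $n$.

For $j\in\dd$, every time $t\ne t_j$ at which $\eta_j$ enters $L$ satisfies $t_j-t\ge v_j$. Since $1-2\log2<0$, all scores that enter $L$ are at most $1$. The failures have final score exactly $1$, and the survivors have scores at most $0$. Hence $r\mapsto L(\beta'+r\beta)$ is strictly decreasing for every $\beta'$, and $L$ has no minimizer.
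\end{proof}

\subsection*{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
Put $\ell=\log(1/v)$. For each model we construct a compact convex set $\yy$ of functionals such that
\begin{equation}\label{eq:dual}
L(\beta)\ge D\log(nv)-Cn+\sqrt v\,\max_{y\in\yy}y(\eta)\qquad\text{for all }\beta .
\end{equation}
Part (i) follows from Lemma~\ref{lem:gauss}(c) once we find a nonrandom $y\in\yy$ with $\|y\|^2\le Cn$. Since $\ell\to\infty$ and $n\le z^2\le Cn$, part (ii) follows from Lemma~\ref{lem:gauss}(b) once we find a random $\hat y\in\yy\cup\{0\}$ with
\begin{equation}\label{eq:target}
\Gamma\ge(1-\theta/2)\frac{\delta n\ell}2-Cn\sqrt\ell .
\end{equation}

Call a random functional $y'$ \emph{small} if $\EE\|y'\|^2+\EE|y'(\bw)|\le Cn$. A sum of boundedly many small functionals is small. A functional is small if it acts on each path as a bounded random multiple of a nonrandom functional of norm at most $C$. Since $\EE\{w(t)-w(s)\}^2\le C|t-s|$, one functional of the latter kind is $v^{-1/2}\int\{h-h(s)\}\,d\rho$, for a probability measure $\rho$ supported within distance $v$ of $s$.

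We will take $\hat y=y^*+y'$, where $y'$ is small and $y^*(h)=\sum_jc_jy_j(h_j)$. Here the $c_j\in[0,1]$ are nonrandom. The $y_j$ come from Lemma~\ref{lem:path}(b), independently across subjects, with $k_j$ weights $\pi_{jl}$ and tail sums $a_{jl}$. Since $\EE\|y^*\|^2\le Cn\ell$ and $c_j^2\le c_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gamma}
\Gamma\ge\tfrac12\sum_jc_j\log k_j-Cn\sqrt\ell .
\end{equation}

\medskip\noindent\emph{Constant baseline.}
For $i\in\dd$ let $k_i=\max(1,\lfloor U_i/v\rfloor)$. For $l<k_i$, the window $(U_i-(l+1)v,\,U_i-lv]\cap(0,1]$ has length at least $vU_i$. Let $\rho_{il}$ be the law of $[t]$ when $t$ is uniform on this window. Because $v$ is a multiple of $1/m$, it is supported on $[t_i-(l+1)v,\,t_i-lv]$. By Jensen's inequality,
\[
\log\int_0^{U_i}e^{\eta_i([t])}\,dt\ge\log(vU_i)+\int\eta_i\,d\rho_{il}\qquad\text{for every }l<k_i .
\]
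Together with~\eqref{eq:amgm} and (F1), this proves~\eqref{eq:dual} for the set $\yy$ of functionals
\[
y(h)=v^{-1/2}\sum_{i\in\dd}\sum_{l<k_i}q_{il}\int\{h_i-h_i(t_i)\}\,d\rho_{il},
\]
where each $(q_{il})_l$ is a probability vector.

The choice $q_{i0}=1$ has $\|y\|^2\le Cn$. For $\hat y$, apply Lemma~\ref{lem:path}(b) with $s_0=t_i$ and take $q_{il}=\pi_{il}+(1-a_{i0})I(l=0)$. The added mass at $l=0$ contributes a small functional. Since $k_i\ge U_i/(2v)$, (F1) and~\eqref{eq:gamma} give $\Gamma\ge\frac12D\ell-Cn\sqrt\ell$. This implies~\eqref{eq:target}.

\medskip\noindent\emph{Free baseline, step 1: the dual set.}
A \emph{row} for $i\in\dd$ is a probability vector $q_i=(q_{ij})_j$ on $\{j:U_j\ge U_i\}$. Its entropy is $\Ent(q_i)=-\sum_jq_{ij}\log q_{ij}$. For these $j$ we have $\omega_{ij}\ge\omega_{ii}$, so Jensen's inequality gives
\[
\log\sum_j\omega_{ij}e^{\eta_j(t_i)}\ge\log\omega_{ii}+\Ent(q_i)+\sum_jq_{ij}\eta_j(t_i).
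\]
Thus~\eqref{eq:dual} holds for the set $\yy$ of functionals
\begin{equation}\label{eq:rows}
y(h)=v^{-1/2}\sum_{i\in\dd}\Big\{\sum_jq_{ij}h_j(t_i)-h_i(t_i)\Big\}
\end{equation}
in which every row has entropy at least $\log(nv)-C_1$. The constant $C_1\ge0$ is fixed in step~4. This set is compact and convex.

\medskip\noindent\emph{Step 2: default rows.}
Let $\cS\subseteq\dd$ be determined by the follow-up data, and put $K_0=\lceil nv\rceil$. List the members of $\cS$ in order of failure as $i_1,\dots,i_s$, and continue the list with $K_0$ survivors. There are enough survivors because $v\to0$. Let the row of each $i_a\in\cS$ be uniform on the next $K_0$ subjects in the list. Its entropy is at least $\log(nv)$.

Consider the part of~\eqref{eq:rows} that comes from these rows. For $K_0<b\le s$, it acts on the path of subject $i_b$ as
\[
v^{-1/2}K_0^{-1}\sum_{a=b-K_0}^{b-1}\{h(t_{i_a})-h(t_{i_b})\},
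\]
which has squared norm at most $C(t_{i_b}-t_{i_{b-K_0}})/v$. These bounds telescope to at most $CK_0/v$. The other subjects in the list number at most $2K_0$, and each contributes at most $C/v$. The squared norm is therefore at most $Cn$. Taking $\cS=\dd$ proves part (i). For general $\cS$, the default rows contribute a small functional.

\medskip\noindent\emph{Step 3: blocks of equal size.}
Fix $\gamma\in(0,\frac14)$ so small that $(1-3\gamma)(\delta-4\gamma)\ge(1-\theta/2)\delta$ for all $\delta\ge\delta_0$. By Assumption~\ref{asm:density}, there is a fixed integer $J$ such that, for large $n$, $f$ oscillates by at most $\gamma$ on intervals of length $1/J$. Put $\bar k=\lfloor1/(Jv)\rfloor$. Divide $(0,J\bar kv]$ into $J$ consecutive strata, each made of $\bar k$ blocks of length $v$.

Let $f_r$ be the infimum of $f$ on stratum $r$. Keep only the strata with $f_r\ge\gamma$, and put $K_r=\lfloor(1-\gamma)nvf_r\rfloor$. By Chernoff's bound and $nv\ge(\log n)^5$, with high probability every block of every kept stratum $r$ contains at least $K_r$ failures. We add this to our conditions on the follow-up data, and \emph{select} the first $K_r$ failures in each such block. Comparing with $\int f=\delta$ shows that, for large $n$,
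\begin{equation}\label{eq:kept}
\sum_{r\text{ kept}}\bar kK_r\ge(\delta-4\gamma)n,\qquad nv/C\le K_r\le Cnv .
\end{equation}

We now work within one kept stratum and write $K=K_r$. Its blocks are $(s_k,s_k+v]$ for $1\le k\le\bar k$. ``Subject in block $k$'' will mean a selected subject. Let $\nu_k$ be the empirical law of $t_i$ over the subjects in block $k$. It is supported on $[s_k,s_k+v]$. Put $k_0=\lfloor\gamma\bar k\rfloor$ and define the taper
\[
\chi_k=\min\Big\{1,\ \frac{(k-k_0)_+}{k_0},\ \frac{(\bar k-k)_+}{k_0}\Big\}.
\]
For a subject $j$ in block $k>k_0$, apply Lemma~\ref{lem:path}(b) with $s_0=s_k$, with $k_0$ weights, and with $\rho_l=\nu_{k-1-l}$. Set $c_j=\chi_k$. For all other subjects, set $c_j$, $y_j$ and the weights to zero.

This defines $y^*$. We have $\chi_k=1$ for at least $(1-3\gamma)\bar k$ blocks, and $\log k_0\ge\ell-C$. So~\eqref{eq:gamma} and~\eqref{eq:kept} will give~\eqref{eq:target}, once we find $\hat y\in\yy\cup\{0\}$ for which $\hat y-y^*$ is small.

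\medskip\noindent\emph{Step 4: balancing the flow.}
Each subject $j$ in a block $k\ge2$ sends a total mass $\Out_k$, defined below, to earlier blocks. It sends $\chi_k\pi_{jl}$ to block $k-1-l$ for $1\le l<k_0$, and the rest to block $k-1$. The mass that passes over block $k$, from later blocks to earlier ones, is
\[
\Phi_k=\sum_{l=1}^{k_0-1}\chi_{k+l}\sum_{j\text{ in block }k+l}a_{jl}.
\]
The mean of $a_{jl}$ is the same for all subjects with $c_j>0$, and is at most $(2l)^{-1/2}$. Since $|\chi_{k+1}-\chi_k|\le1/k_0$,
\begin{equation}\label{eq:meanflux}
|\EE\Phi_k-\EE\Phi_{k-1}|\le\frac K{k_0}\sum_{l=1}^{k_0-1}(2l)^{-1/2}\le CK\sqrt v .
\end{equation}

The summands of $\Phi_k$ are independent, lie in $[0,\frac12]$, and have total variance at most $K\log n$. Put $\zeta=1/\log n$. Bernstein's inequality gives
\[
\PP(|\Phi_k-\EE\Phi_k|>\zeta K)\le2\exp\Big\{-\frac K{3(\log n)^3}\Big\}\le2e^{-(\log n)^2/C}.
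\]
Let $\Omega$ be the event that $|\Phi_k-\EE\Phi_k|\le\zeta K$ for all blocks of all kept strata. The probability of its complement decays faster than any power of $n$.

On $\Omega$, define
\[
\In_k=1-\zeta-\frac{\Phi_k-\EE\Phi_k}K,\qquad
\Out_k=1-\zeta-\frac{\Phi_k-\EE\Phi_{k-1}}K .
\]
Then $1-2\zeta\le\In_k\le1$, and $|\Out_k-\In_k|\le C\sqrt v$ by~\eqref{eq:meanflux}. For large $n$ we have $\frac12\le\Out_k\le2$. Since $a_{j0}\le\frac12$, all masses sent are nonnegative.

For $k<\bar k$, the mass that crosses from blocks above $k$ into blocks up to $k$ is $K\Out_{k+1}+\Phi_{k+1}$. Of this, $\Phi_k$ passes over block $k$. Hence block $k$ receives exactly
\[
K\Out_{k+1}+\Phi_{k+1}-\Phi_k=K\In_k .
\]
For a subject $i$ in block $k<\bar k$ and $j\ne i$, let $q_{ij}$ be $1/K$ times the mass that $j$ sends to block $k$. Let $q_{ii}=1-\In_k$. By the last display, $q_i$ is a row. Its off-diagonal entries are at most $2/K$, so
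\[
\Ent(q_i)\ge(1-2\zeta)\log(K/2)\ge\log(nv)-C_1
\]
for a suitable constant $C_1$.

Give the default rows of step~2 to the set $\cS$ of all failures that have no row yet. This set includes the subjects in the last block of each kept stratum. We have now defined $\hat y\in\yy$ on $\Omega$. Off $\Omega$, set $\hat y=0$.

\medskip\noindent\emph{Step 5: the remainder is small.}
On $\Omega$, consider the part of~\eqref{eq:rows} that comes from the rows built from the flow. For a subject $j$ in block $k$, with $1<k<\bar k$, it acts on the $j$-th path as
\[
\begin{aligned}
\chi_ky_j(h)&+(\Out_k-\chi_ka_{j0})\,v^{-1/2}\int\{h-h(s_k)\}\,d\nu_{k-1}\\
&+\Out_k\,v^{-1/2}\{h(s_k)-h(t_j)\}+\frac{\Out_k-\In_k}{\sqrt v}\,h(t_j).
\end{aligned}
\]
The first term belongs to $y^*$. Each of the other three is a bounded multiple of a nonrandom functional of norm at most $C$.

For $k=\bar k$, the same formula holds with the extra term $v^{-1/2}\In_{\bar k}h(t_j)$. For $k=1$, the whole action is $-v^{-1/2}\In_1h(t_j)$. These boundary terms involve at most $2\sum_rK_r\le Cnv$ subjects, so together they are small. The default rows are small by step~2.

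Off $\Omega$ we have $\hat y-y^*=-y^*$. This contribution is negligible, because $\|y^*\|^2\le Cn/v$ and $|y^*(\bw)|\le v^{-1/2}\sum_j\|w_j\|_\infty$, while $1/v\le n$ and $\PP(\Omega^c)$ decays faster than any power of $n$. Hence $\hat y-y^*$ is small, which proves~\eqref{eq:target}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:threshold}}

\begin{proof}
The second statement is Lemma~\ref{lem:upper}(ii).

For the first, suppose that $x=x_n\to\infty$ and $x\le(1-c)\log N$ for a fixed $c>0$. Put $v(x)=\lceil me^{-x}\rceil/m$, or $v(x)=e^{-x}$ if $m=\infty$. This scale is admissible, and $e^{-x}\le v(x)\le2e^{-x}$.

Take $x=(1-\theta/2)\log N$ if $N<\infty$, and $x=n+p$ otherwise. Lemma~\ref{lem:lower}(ii) applies at the scale $v(x)$, with tolerance $\theta/4$. It shows that with high probability $L(\beta)\to\infty$ as $|\beta|\to\infty$, so a minimizer exists. If there were two, then $L$ would be constant on the segment between them. By analyticity it would be constant on a whole line, which is impossible.
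\end{proof}

\subsection*{Proof of Proposition~\ref{prop:wilks}}

\begin{proof}
Put $\ell=2\min(p,p^*)/(\delta n)$, so that $\ell\to\infty$ and $\ell\le\log N$. Fix a small $\theta>0$, and let $v(\cdot)$ be as in the previous proof. All inequalities below hold with high probability. Lemma~\ref{lem:upper}(i) at the scale $v((1-\theta)\ell)$ gives
\begin{equation}\label{eq:fit}
\inf L\le D\log n-(1-\theta)D\ell+Cn .
\end{equation}
By Lemma~\ref{lem:range}, it follows that $\LR\ge2(1-\theta)D\ell-Cn$.

For the reverse bound, first consider those $n$ for which $(1+\theta)\ell\le(1-\theta)\log N$. Then $p<p^*$, and Lemma~\ref{lem:lower}(ii) at the scale $v((1+\theta)\ell)$ gives
\begin{equation}\label{eq:growth}
L(\beta)\ge D\log n-(1+\theta)D\ell-Cn+ne^{-(1+\theta)\ell/2}|\beta| .
\end{equation}
Hence $\LR\le2(1+\theta)D\ell+Cn$. For the remaining $n$, Lemma~\ref{lem:range} gives
\[
\LR\le2D\log N+Cn\le2\,\frac{1+\theta}{1-\theta}\,D\ell+Cn .
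\]
Since $\theta$ is arbitrary and $2\delta n\ell=4\min(p,p^*)$, the first claim follows.

Now suppose that $\limsup p/p^*<1$. Then $\ell/2=p/(\delta n)$, and for small $\theta$ the bound~\eqref{eq:growth} applies for all large $n$. Together with $L(\hat\beta)\le L(0)$, it gives
\[
|\hat\beta|\le C\ell\,e^{(1+\theta)\ell/2}.
\]
Finally, combine~\eqref{eq:fit} with Lemma~\ref{lem:lower}(i) at the scale $v((1-2\theta)\ell)$. Since $n+p\le Cn\ell$,
\[
\theta D\ell-Cn\le Cn\sqrt\ell\,e^{-(1-2\theta)\ell/2}|\hat\beta| .
\]
Thus $|\hat\beta|\ge e^{(1-2\theta)\ell/2}$ for large $n$. Letting $\theta\downarrow0$ proves the second claim.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:smooth}}

\begin{proof}
Neither the reduction to independent follow-up nor Lemma~\ref{lem:gauss} uses Assumption~\ref{asm:path}. Because of the terms $Z_0+Z_1t$, an affine function $c_0+c_1t$ has Cameron--Martin norm at most $(c_0^2+c_1^2)^{1/2}$. Take
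\[
h_i(t)=w_i(t_i)-1+\|w_i'\|_\infty(t_i-t)\quad(i\in\dd),\qquad h_j\equiv\max_tw_j(t)\quad(j\notin\dd).
\]
Then $\EE\|h\|_H\le C\sqrt n$. For $i\in\dd$, the path $w_i-h_i$ equals $1$ at $t_i$ and is at most $1$ before it. For $j\notin\dd$, the path $w_j-h_j$ is nonpositive. By Lemma~\ref{lem:gauss}(a), if $p\ge Cn$ then with high probability the scores of some $\beta$ have the same properties. As in the proof of Lemma~\ref{lem:upper}(ii), $L$ decreases strictly in the direction $\beta$ from every point.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amelunxen} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3:224--294, 2014.

\bibitem{candes} E.~J. Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics} 48:27--42, 2020.

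\bibitem{coolen} A.~C.~C. Coolen, J.~E. Barrett, P.~Paga and C.~J. Perez-Vicente. Replica analysis of overfitting in regression models for time-to-event data. \emph{Journal of Physics A} 50:375001, 2017.

\bibitem{cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers} 14:326--334, 1965.

\bibitem{cox} D.~R. Cox. Regression models and life-tables. \emph{Journal of the Royal Statistical Society B} 34:187--220, 1972.

\bibitem{eldan} R.~Eldan. Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 50:95--110, 2014.

\bibitem{gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 84--106. Springer, 1988.

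\bibitem{groeneboom} P.~Groeneboom. The concave majorant of Brownian motion. \emph{Annals of Probability} 11:1016--1027, 1983.

\bibitem{jacobsen} M.~Jacobsen. Existence and unicity of MLEs in discrete exponential family distributions. \emph{Scandinavian Journal of Statistics} 16:335--349, 1989.

\bibitem{kvz1} Z.~Kabluchko, V.~Vysotsky and D.~Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geometric and Functional Analysis} 27:880--918, 2017.

\bibitem{kvz2} Z.~Kabluchko, V.~Vysotsky and D.~Zaporozhets. Convex hulls of random walks: expected number of faces and face probabilities. \emph{Advances in Mathematics} 320:595--629, 2017.

\bibitem{lee} D.~K.~K. Lee, N.~Chen and H.~Ishwaran. Boosted nonparametric hazards with time-dependent covariates. \emph{Annals of Statistics} 49:2101--2128, 2021.

\bibitem{sur} P.~Sur, Y.~Chen and E.~J. Cand\`es. The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probability Theory and Related Fields} 175:487--558, 2019.

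\bibitem{taylor} J.~M.~G. Taylor, W.~G. Cumberland and J.~P. Sy. A stochastic model for analysis of longitudinal AIDS data. \emph{Journal of the American Statistical Association} 89:727--736, 1994.

\bibitem{thrampoulidis} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

\bibitem{tikhomirov} K.~Tikhomirov and P.~Youssef. When does a discrete-time random walk in $\RR^n$ absorb the origin into its convex hull? \emph{Annals of Probability} 45:965--1002, 2017.

\bibitem{wang} X.~Wang, A.~Pakbin, B.~J. Mortazavi, H.~Zhao and D.~K.~K. Lee. BoXHED: Boosted eXact Hazard Estimator with Dynamic covariates. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{zhang} X.~Zhang, H.~Zhou and H.~Ye. A modern theory for high-dimensional Cox regression models. arXiv:2204.01161, 2022.

\end{thebibliography}

\end{document}
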